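# VECTOR MAXIMUM PROBLEMS WITH SINGULAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KOJIMA (1971) proved that a weak Pareto maximum of a differentiable problem has Kuhn–Tucker multipliers when the tangent cone of the constraint set equals its linearization. HAESER and RAMOS (2020) and STEIN and VOLK (2023) expressed the weakest qualifications through generalized polars of these cones. We extend Kojima's theorem to problems in which the cones differ because some constraints have leading forms of degree at least two, while the others satisfy a classical qualification. Restrict the leading forms to the common kernel of the constraint gradients. The multiplier rule holds for $p$ objectives if these forms define a complex complete intersection whose singular locus has codimension at least $2p$, and if their real zeros satisfy a condition of Borsuk–Ulam type. The last condition is automatic when all degrees are odd. For equality constraints with an ordinary singular point, we show that the bound $2p$ cannot be lowered for any type of link, and for $p\le 3$ we determine exactly which types guarantee the rule.

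## 1. A Vector Maximum Problem and Its Multiplier Rule

For $y\in R^p$, the relation $y>0$ means that all components are positive. A nonzero vector with nonnegative components is called semipositive.

**Basic Problem:** Let $f=(f_1,\dots,f_p)$ and $g_1,\dots,g_q$ be differentiable on $R^n$, let $\{1,\dots,q\}$ be the disjoint union of $I$ and $E$, and put
$$X=\{x;\ g_j(x)\le 0\ (j\in I),\ g_j(x)=0\ (j\in E)\}.$$
We seek a local weak Pareto maximum (*w-solution*), that is, a point $\hat x\in X$ having a neighborhood in which no $x\in X$ satisfies $f(x)>f(\hat x)$.

We move the point under study to the origin and discard inactive inequalities, so that $g_j(0)=0$ for all $j$. The sequential tangent cone $T$ consists of the limits of sequences $\lambda^kx^k$ with $\lambda^k>0$, $x^k\in X$ and $x^k\to0$. We put
$$K=\{t;\ \langle\nabla g_j(0),t\rangle\le0\ (j\in I),\ \langle\nabla g_j(0),t\rangle=0\ (j\in E)\},$$
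$$L=\{t;\ \langle\nabla g_j(0),t\rangle=0\ (j=1,\dots,q)\},\qquad \ell=\dim L.$$
The cone $T$ is closed and contained in $K$, and $K+L=K$.

**Definition 1-1:** The constraints have property $KT(p)$ if, for any $p$ differentiable objectives for which $0$ is a w-solution, there are a semipositive $u\in R^p$ and a $v\in R^q$ such that
$$\sum_{i=1}^p u_i\nabla f_i(0)=\sum_{j=1}^q v_j\nabla g_j(0),\qquad v_j\ge0\quad(j\in I).\tag{1}$$

Theorem 4-3 of KOJIMA (1971), together with its counterpart for equalities (his Theorem 5-1), derives this rule for every $p$ from the equality $T=K$, now called Abadie's condition. When $T\ne K$ the number of objectives matters. The condition of GUIGNARD (1969) is equivalent to $KT(1)$ (GOULD and TOLLE 1971), but it does not suffice for several objectives (AGHEZZAF and HACHIMI 2001).

HAESER and RAMOS (2020) gave a condition equivalent to $KT(p)$, and STEIN and VOLK (2023) treated other kinds of solutions in the same way. Any sufficient condition, ours included, necessarily implies that of Haeser and Ramos. Their condition compares $T$ with $K$ against all possible $p$-tuples of gradients, so it leaves open which constraints with $T\ne K$ satisfy it, and for which $p$. The usual tests (Mangasarian–Fromovitz, constant rank, quasinormality, error bounds) do not help here, since for smooth data they imply $T=K$.

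We study this question for constraints with higher-order leading terms. Section 3 extends Kojima's theorem, Section 4 gives topological tests for the new hypotheses, and Section 5 proves converses for equality constraints. The tools are classical and are credited where they occur. To our knowledge the resulting criteria for $p\ge2$ are new.

## 2. Linear Sections of the Leading Forms

In this section we estimate how singular a system of forms can become on a subspace. We single out $m$ of the constraints, say $g_1,\dots,g_m$, and suppose that
$$g_j(x)=P_j(x)+o(\|x\|^{d_j})\qquad(j=1,\dots,m),\tag{2}$$
where $P_j$ is a real form (homogeneous polynomial) of degree $d_j\ge2$. We call these the *singular constraints*. Their gradients vanish at $0$. Write $P=(P_1,\dots,P_m)$, and let $m\ge1$ in this section.

**Definition 2-1:** Let $N$ be a subspace of $R^n$ with complexification $N_{\mathbb C}$. Put $Z(N)=\{x\in N;\ P(x)=0\}$. A point $x\in Z(N)$ is a *regular zero in $N$* if $DP(x)N=R^m$. Further put
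$$\Sigma(N)=\{x\in N_{\mathbb C};\ P(x)=0,\ DP(x)N_{\mathbb C}\ne\mathbb C^m\},\qquad \sigma(N)=\dim_{\mathbb C}\Sigma(N),$$
$$c=\ell-m-\sigma(L).$$

The cone $\Sigma(N)$ contains $0$. If $c>0$, the complex zeros of $P$ in $L_{\mathbb C}$ form a complete intersection of dimension $\ell-m$, and $c$ is the codimension of its singular locus within it.

Any nonzero real multiple of a regular zero, positive or negative, is again a regular zero. The regular zeros in $N$, if there are any, form a manifold of dimension $\dim N-m$. The other points of $Z(N)$ form a real algebraic set of dimension at most $\sigma(N)$. For the dimension theory of real algebraic and semialgebraic sets we refer to BOCHNAK, COSTE and ROY (1998).

**Lemma 2-1:** If $N'$ has codimension $k$ in $N$, then $\sigma(N')\le\sigma(N)+k$.

*Proof.* By induction we may take $k=1$. Let $N'$ be the kernel of a nonzero linear form $a$ on $N$, and suppose that $\sigma(N')\ge\sigma(N)+2$. The projective varieties defined by $\Sigma(N')$ and $\Sigma(N)$ have dimensions $\sigma(N')-1$ and $\sigma(N)-1$. Cutting with $\sigma(N')-2$ general hyperplanes, we obtain an irreducible projective curve $\Gamma$ which lies in the first variety and misses the second.

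Let $x\neq0$ lie over $\Gamma$. The linear forms $DP_j(x)$ are independent on $N_{\mathbb C}$ and dependent on $N'_{\mathbb C}$. Hence there are unique numbers $\mu_j(x)$ with
$$a=\sum_{j=1}^m\mu_j(x)DP_j(x)\quad\text{on }N_{\mathbb C}.$$
By Cramer's rule $\mu_j$ is a regular function on the punctured cone over $\Gamma$. By uniqueness it is homogeneous of degree $1-d_j$.

For any linear form $b$, the product $\mu_jb^{d_j-1}$ is therefore a regular function on $\Gamma$, and so is constant. Since $b$ vanishes somewhere on $\Gamma$ and $d_j\ge2$, the constant is zero. As $b$ is arbitrary, every $\mu_j$ vanishes. This contradicts $a\ne0$. Q.E.D.

Lemma 2-1 and its argument are known in projective geometry; see FULTON and LAZARSFELD (1981), ZAK (1993), and Katz's appendix to HOOLEY (1991). We shall need the following consequence.

**Corollary 2-1:** If $M$ has codimension $k$ in $L$ and $2k\le c$, then $\dim Z(M)\le\ell-k-m$.

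*Proof.* The regular zeros in $M$ satisfy this bound. The remaining zeros have dimension at most $\sigma(L)+k=\ell-m-c+k\le\ell-k-m$. Q.E.D.

## 3. Problems with Singular Inequality and Equality Constraints

In this section we prove the multiplier rule. Let $X_0$ be the set defined by the constraints $g_{m+1},\dots,g_q$ alone. Its linearized cone is again $K$.

**Assumption 3-1:** One of the following holds.

(a) All singular constraints are inequalities, and the sequential tangent cone to $X_0$ at $0$ equals $K$.

(b) The gradients $\nabla g_j(0)$ $(j\in E,\ j>m)$ are linearly independent, and some $t^0\in K$ satisfies $\langle\nabla g_j(0),t^0\rangle<0$ for all $j\in I$ with $j>m$.

**Assumption 3-2:** $c\ge2p$.

**Assumption 3-3:** For every subspace $N$ of codimension $p-1$ in $L$, there is a regular zero in $N$.

When $m=0$, Assumptions 3-2 and 3-3 are understood to be void, and (a) is Kojima's hypothesis $T=K$.

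The gradient conditions in (b) can always be arranged. First turn into equalities those inequalities whose gradients vanish on $K$. Then recombine the equalities linearly so that some have independent gradients and the others have zero gradient. These steps do not enlarge $X$ or change $K$, and the solvability of (1) depends on the constraints only through $K$. The substantial requirements are therefore (2) and Assumptions 3-2 and 3-3.

**Lemma 3-1:** Let Assumption 3-1 hold. If $t\in K$, $P(t)=0$ and $DP(t)L=R^m$, then $t\in T$.

*Proof.* Suppose that (a) holds. Choose $l\in L$ with $DP(t)l=(-1,\dots,-1)$. For small $\varepsilon>0$ the vector $t'=t+\varepsilon l$ lies in $K$ and has $P_j(t')<0$ for all $j\le m$. Take $x^k\in X_0$ and $\lambda^k>0$ with $x^k\to0$ and $\lambda^kx^k\to t'$. By (2),
$$(\lambda^k)^{d_j}g_j(x^k)\longrightarrow P_j(t')<0\qquad(j\le m).$$
Thus $x^k\in X$ for large $k$, and $t'\in T$. Since $T$ is closed, $t\in T$.

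Suppose that (b) holds. The implicit function theorem gives $l(\varepsilon)\in L$, tending to $0$ with $\varepsilon$, such that $P(t+\varepsilon t^0+l(\varepsilon))=0$. The rank condition persists for small $\varepsilon$. Since $T$ is closed, we may therefore assume that
$$\langle\nabla g_j(0),t\rangle<0\qquad(j\in I,\ j>m).\tag{3}$$

For $j\in E$ with $j>m$, put $P_j=\langle\nabla g_j(0),\cdot\rangle$ and $d_j=1$. Let $Q$ and $G_\tau$ be the maps with components $P_j(x)$ and $\tau^{-d_j}g_j(\tau x)$, where $j$ runs over $\{1,\dots,m\}\cup E$. Then $Q(t)=0$, and $G_\tau\to Q$ uniformly on bounded sets as $\tau\to0+$. The linear components of $Q$ are independent and vanish on $L$. Hence $DQ(t)$ is surjective; let $B$ be a right inverse of it.

For all small $\rho>0$ we have $\|Q(t+Bz)-z\|\le\rho/2$ on the ball $\|z\|\le\rho$. For such a $\rho$ and all sufficiently small $\tau$, the continuous map $z\mapsto z-G_\tau(t+Bz)$ sends this ball into itself. Brouwer's theorem gives a $z$ in the ball with $G_\tau(t+Bz)=0$. By (3), the point $\tau(t+Bz)$ also satisfies the remaining inequalities when $\rho$ and $\tau$ are small. Letting $\rho$ and $\tau$ tend to zero, we obtain $t\in T$. Q.E.D.

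That regular zeros of the leading terms are tangent directions is the starting point of higher-order regularity theory (BUCHNER, MARSDEN and SCHECTER 1983; TRET'YAKOV 1984; AVAKOV 1985). The use of Brouwer's theorem follows HALKIN (1974). The multiplier rules of that theory contain additional, direction-dependent terms with higher derivatives. The next theorem lets us keep the ordinary rule (1).

**Theorem 3-1:** Under Assumptions 3-1, 3-2 and 3-3, we have $A(T)=A(K)$ for every linear map $A:R^n\to R^p$.

*Proof.* If $m=0$, Lemma 3-1 gives $T=K$. Let $m\ge1$. Every subspace of codimension at most $p-1$ in $L$ has a regular zero, because it contains a subspace of codimension exactly $p-1$.

Let $t\in K$ and $y=At\ne0$. We must show that $y\in A(T)$. Put $M=L\cap\ker A$. Its codimension in $L$ is $k=\dim A(L)\le p$.

(i) Suppose that $y\in A(L)$. We may then take $t\in L$. The subspace $N=M+Rt$ has codimension $k-1$ in $L$. Its regular zeros therefore form a nonempty manifold of dimension $\ell-k+1-m$. By Corollary 2-1 this manifold is not contained in $M$. Hence some regular zero in $N$ has the form $\alpha t+z$ with $\alpha\ne0$ and $z\in M$. The point $t'=t+z/\alpha$ is also a regular zero in $N$. Lemma 3-1 gives $t'\in T$, and $At'=y$.

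(ii) Suppose that $y\notin A(L)$. Then $k\le p-1$, so there is a regular zero $z$ in $M$. By the implicit function theorem, for small $\varepsilon>0$ there is $z_\varepsilon\in M$ near $z$ with
$$P(z_\varepsilon+\varepsilon t)=0,\qquad DP(z_\varepsilon+\varepsilon t)M=R^m.$$
By homogeneity, the point $t'=t+z_\varepsilon/\varepsilon\in K$ satisfies the hypotheses of Lemma 3-1. Again $t'\in T$ and $At'=y$. Q.E.D.

We can now state the extension of Kojima's theorem.

**Theorem 3-2:** Under Assumptions 3-1, 3-2 and 3-3, the constraints have property $KT(p)$.

*Proof.* Let $0$ be a w-solution and put $A=Df(0)$. Theorem 3-1 of KOJIMA (1971), applied to the intersection of $X$ with a small ball, says that no $t\in T$ has $At>0$. By the preceding theorem no $t\in K$ has $At>0$. Motzkin's theorem of the alternative (MANGASARIAN 1969) now gives (1). Q.E.D.

The case $m=0$ is Kojima's theorem, and no case with $m\ge1$ satisfies his hypothesis. Indeed, (2) gives $P_1\le0$ on $T$, whereas $P_1$ takes positive values in $L$ near a regular zero. Thus $T\neq K$.

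**Corollary 3-1:** Let Assumptions 3-1, 3-2 and 3-3 hold. Suppose that, for some $C>0$ and all $x\in X$ near $0$,
$$f_i(x)-f_i(0)\le C\max\{0,\ f_1(0)-f_1(x),\dots,f_p(0)-f_p(x)\}\qquad(i=1,\dots,p).$$
(This is so at a properly efficient point in the sense of GEOFFRION 1968.) Then (1) holds with $u>0$.

*Proof.* Passing to the limit along tangent sequences shows that $Df(0)t$ is not semipositive for any $t\in T$. By Theorem 3-1 the same is true on $K$. Apply Tucker's theorem of the alternative. Q.E.D.

## 4. Topological Conditions on the Real Zeros

In this section we show that Assumption 3-3 can be verified without examining any subspace. Let $m\ge1$.

A map between spaces with free involutions is *odd* if it is continuous and commutes with the involutions. On symmetric subsets of a vector space the involution is $x\mapsto-x$. The *genus* $\gamma(Y)$ is the least $k$ for which there is an odd map $Y\to R^k\setminus\{0\}$, with $\gamma(\emptyset)=0$. The Borsuk–Ulam theorem states that $\gamma(S^{k-1})=k$; see MATOUŠEK (2003).

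**Definition 4-1:** We denote by $\gamma_r(W)$ the greatest genus of a finite simplicial complex of dimension at most $r$ which has a free simplicial involution and admits an odd map into $W$.

**Definition 4-2:** For $J\subset\{1,\dots,m\}$, let $W_J$ be the set of unit vectors of $L$ at which the forms $P_j$ $(j\le m,\ j\notin J)$ vanish and have differentials that are independent on $L$. We call $W=W_\emptyset$ the *link*.

Thus $W$ is the set of regular zeros in $L$ of length one. If $J=\{1,\dots,m\}$, then $W_J$ is the unit sphere of $L$.

**Theorem 4-1:** Let $J$ consist of $k\ge0$ indices whose degrees $d_j$ are odd. If
$$\gamma_{c-p+k}(W_J)\ge p+k,$$
then Assumption 3-3 holds.

*Proof.* Let $N\subset L$ be defined by independent linear forms $a_1,\dots,a_{p-1}$ on $L$, and suppose that there is no regular zero in $N$. By Lemma 2-1 the cone $Z(N)$ has dimension at most $\sigma(L)+p-1$. Hence $\Theta=W_J\cap Z(N)$ is a relatively closed, symmetric, semialgebraic subset of $W_J$ of dimension at most $\sigma(L)+p-2$. The manifold $W_J$ has dimension $\ell-1-m+k$. So $\Theta$ is a finite union of submanifolds of codimension at least $c-p+k+1$.

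Let $Y$ be a complex as in Definition 4-1, with $\dim Y\le c-p+k$ and an odd map $Y\to W_J$. By general position, the induced map of the quotients by the involutions is homotopic to one that misses the image of $\Theta$. Lifting the homotopy gives an odd map $Y\to W_J\setminus\Theta$.

On $W_J\setminus\Theta$ the map
$$x\longmapsto\bigl(a_1(x),\dots,a_{p-1}(x),\ (P_j(x))_{j\in J}\bigr)$$
is odd and has no zero. Thus $\gamma(Y)\le p-1+k$ for every such $Y$, contrary to the hypothesis. Q.E.D.

**Corollary 4-1:** Let Assumption 3-1 hold and let $c\ge2p$. Then $KT(p)$ holds in each of the following cases:

(i) all the degrees $d_1,\dots,d_m$ are odd;

(ii) the link $W$ is $(p-2)$-connected, which means nonempty for $p=1$, and nonempty and connected for $p=2$;

(iii) $d_2,\dots,d_m$ are odd, and $P_1$ is a quadratic form with at least $p+m-1$ positive and at least $p+m-1$ negative eigenvalues on $L$.

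*Proof.* We have $c-p+k\ge p+k$. By Theorems 4-1 and 3-2 it is therefore enough to find an odd map $S^{p+k-1}\to W_J$ for a suitable $J$.

In case (i), take $J=\{1,\dots,m\}$ and note that $\ell\ge m+c\ge m+p$.

In case (ii), take $J=\emptyset$. Construct the map on $S^0\subset S^1\subset\dots\subset S^{p-1}$ in turn, extending over one hemisphere by connectivity and over the other by oddness.

In case (iii), take $J=\{2,\dots,m\}$. On a suitable subspace of $L$ we have $P_1=\|y\|^2-\|z\|^2$ with $y,z\in R^{p+m-1}$. Normalize the map $y\mapsto(y,y)$. Q.E.D.

For one objective and constraints of second order, the existence of normal multipliers at degenerate points under index conditions is known (ARUTYUNOV 2000). The use of the topology of quadratic maps in extremal problems goes back to AGRACHEV (1988). In case (i), however, the singular constraints have no second-order terms at all, and no sign condition is imposed on their leading forms.

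**Example 4-1:** For the single constraint $x_1^3+\dots+x_n^3+o(\|x\|^3)\le0$ we have $c=n-1$. Hence $KT(p)$ holds whenever $n\ge2p+1$.

On the other hand, consider in $R^{2p}$ the constraint
$$\sum_{i=1}^p x_i(x_i^2+x_{p+i}^2)\le0 .$$
Its complex gradient vanishes only at $0$, so $c=2p-1$. The origin is a w-solution for $f=(x_1,\dots,x_p)$, and (1) is impossible. Thus the bound $2p$ in Corollary 4-1 cannot be lowered for any $p$.

## 5. Converse Theorems for Equality Constraints

In this section $I=\emptyset$ and $m\ge1$. Then $K=L$, and (2) gives $T\subset Z(L)$. We first show that Assumption 3-3 becomes necessary when "regular" is replaced by "nonzero".

**Lemma 5-1:** Let $\ell\ge p$. If $Z(N)=\{0\}$ for some subspace $N$ of codimension $p-1$ in $L$, then $KT(p)$ fails.

*Proof.* Choose linear forms $a_1,\dots,a_{p-1},b$ on $R^n$ which are independent on $L$ and such that the $a_i$ define $N$ in $L$. Put
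$$f_i=a_i+\varepsilon b\quad(i<p),\qquad f_p=-\sum_{i<p}a_i+\varepsilon b.$$
For $\varepsilon=0$, no unit vector of $Z(L)$ makes all the $f_i$ nonnegative. By compactness this remains true for some $\varepsilon>0$, which we fix.

If there were points $x^k\in X$ with $x^k\to0$ and $f(x^k)>0$, a limit point of $x^k/\|x^k\|$ would be such a unit vector. So $0$ is a w-solution. The $f_i$ are independent on $L$, while the right side of (1) vanishes on $L$. Hence (1) forces $u=0$. Q.E.D.

For example, consider one equation whose leading term is a nondegenerate quadratic form with $a$ positive and $b>a$ negative eigenvalues. By Corollary 4-1 (iii) and Lemma 5-1, $KT(p)$ holds exactly when $p\le a$. Here we use that a failure of $KT(p)$ persists for larger $p$, since objectives may be repeated.

**Corollary 5-1:** Let $m=1$ and $c\ge2p$, and suppose that Assumption 3-3 fails. Then $d_1$ is even. Moreover, for one choice of sign and every $\varepsilon>0$, property $KT(p)$ fails when $g_1$ is replaced by $g_1\pm\varepsilon\|x\|^{d_1}$.

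*Proof.* Let $N$ have codimension $p-1$ in $L$ and no regular zero. Then $\dim Z(N)\le\sigma(L)+p-1\le\dim N-3$. So $N\setminus Z(N)$ is connected, and $P_1$ has constant sign on it. In particular $d_1$ is even. Add $\varepsilon\|x\|^{d_1}$ with that sign and apply Lemma 5-1. Q.E.D.

We finally ask how far the topology of the link decides the multiplier rule.

**Definition 5-1:** The origin is an *ordinary singular point* of a system of equality constraints if $\nabla g_{m+1}(0),\dots,\nabla g_q(0)$ are independent, $\ell>m\ge1$, and $\Sigma(L)=\{0\}$.

In this case $c=\ell-m$, and the link is a compact manifold of dimension $c-1$, possibly empty. Two ordinary singular points, of systems in any numbers of variables and of any degrees, have the *same type* if they have the same $c$ and there is an odd diffeomorphism between their links.

**Theorem 5-1:** Let an ordinary singular point have link $W$, and consider the statements:

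(i) $KT(p)$ holds at every ordinary singular point of the same type;

(ii) $c\ge2p$ and $\gamma(W)\ge p$;

(iii) $c\ge2p$ and $\gamma_{c-p}(W)\ge p$.

For every $p$, (iii) implies (i) and (i) implies (ii). For $p\le3$ the three statements are equivalent.

*Proof.* Assumption 3-1 (b) holds at every ordinary singular point. So (iii) implies (i), by Theorem 4-1 with $J=\emptyset$ and Theorem 3-2.

Next let $p\le3$ and assume (ii). Lift a triangulation of $W/\pm$ to $W$, and let $Y$ be the $(p-1)$-skeleton. Suppose that $\gamma(Y)\le p-1$. If $p=1$, then $Y$, and hence $W$, is empty. If $p=2$ or $3$, an odd map $Y\to S^{p-2}$ extends over the remaining simplices in antipodal pairs, because every map $S^r\to S^{p-2}$ with $r\ge p-1$ is null-homotopic. Either conclusion contradicts $\gamma(W)\ge p$. So $\gamma(Y)\ge p$, and (iii) follows from $p-1\le c-p$.

It remains to prove that (i) fails when (ii) fails. Identify $L$ with $R^\ell$ and restrict $P$ to it. Our counterexamples will consist of homogeneous equations only, and they rest on two standard facts.

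First, suppose that all nonzero real zeros of a system of forms are regular. Then a small change of the coefficients preserves this property and preserves the link up to odd diffeomorphism. This is Ehresmann's fibration theorem, applied to the quotient by $\pm1$ and lifted.

Second, a nonempty Zariski-open set of complex coefficients contains a dense set of real coefficients. The general choices in Bertini's theorem may therefore be made real and arbitrarily close to given real forms.

*Case 1: $\gamma(W)\le p-1$.* Take an odd map $W\to R^{p-1}\setminus\{0\}$. Approximate it by a polynomial map, take the odd part, and homogenize with powers of $\|x\|^2$. This gives forms $H_1,\dots,H_{p-1}$ of one odd degree $d\ge3$ with no common zero on $W$. (For $p=1$ the link is empty and no forms are needed.) In $R^\ell\times R^{p-1}$ consider
$$P(x)=0,\qquad y_i^d+y_i\|x\|^{d-1}-H_i(x)=0\quad(i<p).$$

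For $x=0$ these equations force $y=0$. For $x\ne0$ the $i$-th new equation has positive derivative in $y_i$. Its unique real root $y_i(x)$ is smooth, odd, and homogeneous of degree one. Hence all nonzero real zeros of the system are regular, and its link is oddly diffeomorphic to $W$. The subspace $y=0$ contains no zero other than the origin.

These properties survive a small general change of the coefficients. After that change the origin is an ordinary singular point, by Bertini's theorem, and it has the given type. By Lemma 5-1, $KT(p)$ fails there.

*Case 2: $c\le2p-1$.* In $R^\ell\times R^p$ put $\rho=\|x\|^2+\|y\|^2$ and consider
$$P(x)=0,\qquad y_i\rho=0\quad(i<p),\qquad (y_1+\dots+y_p)\rho=0 .$$
All nonzero real zeros are regular, and the link is $W\times\{0\}$. Replace the last form by
$$F=\sum_{i=1}^p y_iQ_i(x,y),$$
where the $Q_i$ are general positive definite quadratic forms close to $\rho$.

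By Bertini's theorem the complex hypersurface $F=0$ is nonsingular outside the base locus $y=0$. On that locus $dF=\sum_i Q_i(x,0)\,dy_i$. The singular cone of the hypersurface is therefore
$$\{(x,0);\ Q_1(x,0)=\dots=Q_p(x,0)=0\}.$$
Its dimension is $\max\{\ell-p,0\}$, which is at most $m+p-1$ because $\ell=m+c\le m+2p-1$.

Now make a small general change in the other $m+p-1$ forms. They then have no common zero on this singular cone except the origin. By Bertini's theorem they cut the nonsingular part of $F=0$ transversally. The origin is thus an ordinary singular point of the given type.

Since $F>0$ wherever $y>0$, the origin is a w-solution for $f(x,y)=y$. All constraint gradients vanish there, so (1) is impossible. Q.E.D.

At an ordinary singular point, Lemma 3-1 gives $T=Z(L)$. Hence $\gamma(W)\ge1$ says that the origin is not isolated in $X$. The condition $\gamma(W)\ge2$ says that some component of the link contains a pair of opposite directions. Thus a type guarantees the Lagrange rule for two objectives exactly when $c\ge4$ and such a component exists.

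For $p\ge4$, Theorem 5-1 still shows that $c\ge2p$ is necessary for every type. It does not decide the types with $c\ge 2p$ and $\gamma_{c-p}(W)<p\le\gamma(W)$, and we leave that case open.
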